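# The Price of Simple Queries in the Incremental Elicitation of Choquet Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

Benabbou, Perny and Viappiani made the regret-based elicitation of a Choquet capacity tractable by allowing only one kind of question, the comparison of a binary alternative with a constant profile. This paper asks how much this restriction costs on a given set of alternatives.

For ranking and sorting, we show that the cost is a factor 2 on the regret. Suppose that, for a set of $m$ alternatives evaluated on $n$ criteria, some questionnaire of $k$ arbitrary yes/no questions guarantees a regret slightly below $\delta/2$. Then a greedy strategy, which knows neither this questionnaire nor $k$, certifies a regret of at most $\delta$. It asks $O(\kappa(k+1)\log(mq/\delta))$ restricted queries for sorting into $q$ categories, and $O(\kappa(k+1/\delta)\log(m/\delta))$ for ranking, where $\kappa=O(\min\{n,1/\delta\})$. The factor 2 is optimal: below it, exponentially more queries may be needed. For choice, we give a strategy that competes, with almost no loss of regret, against every procedure that compares real or fictitious alternatives. All queries are selected in polynomial time, and the capacity is arbitrary.

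*Keywords:* multicriteria decision making, Choquet integral, incremental elicitation, minimax regret, query complexity, choice, ranking, sorting.

## 1. Introduction

A decision support system must learn enough about a Decision Maker (DM) to justify a recommendation, and must do so with few questions. This is difficult when preferences are represented by a Choquet integral [2], whose capacity has one parameter for each coalition of criteria. Incremental elicitation based on minimax regret [3, 4] addresses the difficulty by stopping as soon as the remaining imprecision has little effect on the decision.

Benabbou, Perny and Viappiani [1] adapted this approach to general capacities by restricting the dialogue. The DM only compares an alternative that is perfect on a coalition and null elsewhere with an alternative that is constant over all criteria. We call such a question an *elementary query*. In the experiments of [1], elementary queries are about as informative as comparisons of actual alternatives for choice, and less informative than assignment queries for sorting. It was later shown that polynomially many of them suffice for choice [5]. This bound, however, does not take into account that the instance may be easy. To our knowledge, the following question has not been raised:

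> *On a given set of alternatives, how much better could one do with other questions?*

Two classical lines of work suggest different answers. When alternatives and capacities only take the values 0 and 1, sorting amounts to identifying an ideal of a partial order. Linial and Saks [6] proved that membership queries then match the information-theoretic bound up to a constant factor. On the other hand, Choquet integrals form a convex class of real functions. For general convex classes, the uniform error attainable with $k$ function values may exceed the error attainable with $k$ arbitrary bits by a factor of order $k$, and this is the worst case [7]. We show that for Choquet integrals a moderate overhead in the number of queries reduces the loss to a constant, and we determine this constant.

Let $\delta$ be the tolerated regret, let $\eta>0$ be a fixed small constant, and let $\kappa=O(\min\{n,1/\delta\})$. Our results in the three settings of [1] are as follows.

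**Choosing.** Arbitrary questions are not a meaningful benchmark here, since one could ask for the name of the best alternative. We compete instead with procedures that obtain the exact utility of $k$ alternatives, real or fictitious. If one of them guarantees regret $(1-\eta)\delta$, our strategy certifies $\delta$ with $O(\kappa^2(k+1)\log(m/\delta))$ elementary queries (Section 3.2).

**Ranking.** If $k$ arbitrary yes/no questions guarantee regret $(\frac12-\eta)\delta$, a greedy strategy certifies $\delta$ with $O(\kappa(k+1/\delta)\log(m/\delta))$ elementary queries (Sections 3.3 and 3.4).

**Sorting.** Under the same hypothesis, $O(\kappa(k+1)\log(mq/\delta))$ elementary queries suffice. The selection criterion of [1] can ask exponentially more (Section 4).

Section 5 shows that the constant $\frac12$ cannot be increased, and that the bound for sorting is tight up to its logarithmic factor.

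## 2. Background and notations

Let $N=\{1,\dots,n\}$ be the set of criteria and $X\subset[0,1]^n$ a set of $m$ alternatives, with $n,m\ge2$. By a *coalition* we mean a nonempty proper subset of $N$. We write $t^+=\max\{t,0\}$.

### 2.1. Choquet integrals and elementary queries

A *capacity* is a set function $v:2^N\to[0,1]$ that is monotone for inclusion and satisfies $v(\emptyset)=0$ and $v(N)=1$. The set of capacities is closed under convex combinations, pointwise minima and pointwise maxima.

The *level sets* of $z\in[0,1]^n$ are the coalitions of the form $\{i:z_i\ge t\}$. They form a chain $\mathcal A_z$ with at most $n-1$ elements, and we put $\mathcal A_X=\bigcup_{x\in X}\mathcal A_x$. The Choquet integral is

$$C_v(z)=\int_0^1 v(\{i:z_i\ge t\})\,dt=\min_i z_i+\sum_{A\in\mathcal A_z}\omega_A(z)\,v(A),\tag{1}$$

where the weights $\omega_A(z)$ are positive, do not depend on $v$, and sum to at most 1.

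**Definition 1.** An *elementary query* is a pair $(A,\lambda)$, where $A$ is a coalition and $\lambda\in[0,1]$. The DM compares the indicator vector of $A$ with $(\lambda,\dots,\lambda)$. The answer "yes" means $v(A)\ge\lambda$ and the answer "no" means $v(A)\le\lambda$. Either may be given in case of equality.

As shown in [1], the capacities compatible with the answers, called *admissible*, are those satisfying $l\le v\le u$ for two capacities $l$ and $u$. We call $(l,u)$ the *state*. Initially $l=0$ and $u=1$ on all coalitions. The state then evolves as follows:

- the answer "yes" causes the *positive update* $l(B)\leftarrow\max\{l(B),\lambda\}$ for all $B\supseteq A$;
- the answer "no" causes the *negative update* $u(B)\leftarrow\min\{u(B),\lambda\}$ for all $B\subseteq A$.

In the proofs we also apply updates that do not come from the DM. The resulting $l$ and $u$ are still capacities, although $l\le u$ may fail.

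### 2.2. Regrets and benchmarks

For a fixed capacity $v$, the regret of a recommendation is defined according to the problem.

- *Choice.* The regret of $x\in X$ is $\max_{y\in X}C_v(y)-C_v(x)$.
- *Ranking.* The regret of a linear order on $X$ is the maximum of $(C_v(y)-C_v(x))^+$ over all pairs in which $x$ is ranked before $y$.
- *Sorting.* Thresholds $1=\alpha_0>\dots>\alpha_q=0$, with $q\ge2$, define the categories $[\alpha_j,\alpha_{j-1}]$. The regret of an assignment is the largest distance between a value $C_v(x)$ and the category assigned to $x$.

A strategy *certifies* $\delta$ if its final recommendation has regret at most $\delta$ for every admissible capacity. These are the three guarantees considered in [1]. We measure the difficulty of an instance in two ways.

**Definition 2.** An instance is *$(k,r)$-solvable by free questions* if there is a list of at most $2^k$ recommendations such that, for every capacity, some recommendation in the list has regret at most $r$.

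Any adaptive questionnaire that asks at most $k$ yes/no questions and guarantees regret $r$ provides such a list, whatever the content of its questions.

**Definition 3.** An instance is *$(k,r)$-solvable by evaluations* if there is a deterministic adaptive procedure that, for every capacity $v$, asks for the exact values $C_v(z)$ of at most $k$ vectors $z\in[0,1]^n$ and returns a recommendation of regret at most $r$.

Two evaluations determine the outcome of a comparison. One evaluation determines the answer to an assignment query or to an elementary query. Neither definition limits computation time.

**Example 1.** Let $X$ consist of the $n$ unit vectors. Choice is $(\lceil\log_2 m\rceil,0)$-solvable by free questions. Now let $v$ equal 1 on all sets of size at least 2 and on one unknown singleton, and 0 elsewhere. Only queries on singletons are informative, so $m-1$ elementary queries are needed in the worst case to certify any $\delta<1$. This is why we use Definition 3 for choice.

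Throughout the paper, $\delta\in(0,1]$ and $\eta\in(0,\frac12]$ are given, and we set

$$L=\Big\lceil\frac{3}{\eta\delta}\Big\rceil,\qquad h=\frac1L,\qquad \gamma=\delta-h,\qquad \kappa=\min\{n-1,L\}.$$

Thus $3h\le\eta\delta$. Our strategies take $\lambda$ in the grid $H=\{0,h,2h,\dots,1\}$, so $l$ and $u$ always have values in $H$.

## 3. Choice and ranking with elementary queries

We first associate a reference capacity with any measure of the remaining uncertainty (Section 3.1) and use it for choice (Section 3.2). We then analyze a greedy strategy (Section 3.3) and apply it to ranking (Section 3.4).

### 3.1. Potentials and the reference capacity

A *potential* is a nonnegative function $\Phi(l,u)$ of two capacities that is nonincreasing in $l$ and nondecreasing in $u$. In a given state, the *gains* $G^+(A,\lambda)$ and $G^-(A,\lambda)$ are the decreases of $\Phi$ caused by the positive and the negative update, respectively. The gain $G^+$ is nondecreasing in $\lambda$. The gain $G^-$ is nonincreasing in $\lambda$ and nondecreasing in $A$.

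Two simple inequalities will be used repeatedly. Suppose that $u'$ results from several negative updates of $u$, and that $u^j$ results from the $j$-th update alone. Then $u'=\min_ju^j$, and Equation (1) gives

$$C_u(x)-C_{u'}(x)\le\sum_j\big(C_u(x)-C_{u^j}(x)\big).\tag{2}$$

The symmetric inequality holds for positive updates of $l$. Moreover, if all $\Delta_j\ge0$ and $0\le\Delta\le\sum_j\Delta_j$, then for every real $t$,

$$t^+-(t-\Delta)^+=\min\{\Delta,t^+\}\le\sum_j\min\{\Delta_j,t^+\}.\tag{3}$$

**Definition 4.** Given a state, a potential and $g\ge0$, the *reference capacity of level $g$* is defined by $c(\emptyset)=0$, $c(N)=1$ and, for every coalition $A$,

$$c(A)=\min\{\lambda\in H:\ \lambda\ge l(A),\ G^-(A,\lambda)\le g\}.$$

Its role is similar to that of the majority hypothesis in exact learning [8]. The useful point here is that it is itself a capacity.

**Proposition 1.** *The function $c$ is a capacity and $l\le c\le u$. For every coalition $A$ we have $G^-(A,c(A))\le g$. If $c(A)>l(A)$, then $G^-(A,c(A)-h)>g$.*

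*Proof.* Since $G^-(A,u(A))=0$, the minimum exists and lies between $l(A)$ and $u(A)$. Let $A\subseteq B$ be coalitions. Then $c(B)\ge l(B)\ge l(A)$ and $G^-(A,c(B))\le G^-(B,c(B))\le g$, so $c(A)\le c(B)$. The last two claims follow from the definition. □

Few updates are needed to bring the bounds of a given alternative close to $c$.

**Proposition 2.** *For every $z\in[0,1]^n$ there are two sets, each of at most $\kappa$ queries on level sets of $z$, with the following properties.*

1. *The set $D^-(z)$ consists of queries $(A,c(A))$. Their negative updates turn $u$ into a capacity $u_z\ge c$ that equals $c$ on $\mathcal A_z$.*
2. *The set $D^+(z)$ consists of queries $(A,c(A)-h)$ with $c(A)-h>l(A)$. Their positive updates turn $l$ into a capacity $l_z$ with $C_{l_z}(z)\ge C_c(z)-h$.*

*Proof.* For each value $\lambda<1$ taken by $c$ on $\mathcal A_z$, put $(A,\lambda)$ in $D^-(z)$, where $A$ is the largest level set with this value. Since $c$ is monotone and $c\le u$, these updates preserve $u\ge c$. They give equality on the level sets where $c<1$, and equality already holds where $c=1$.

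For each value $\lambda>0$ taken by $c$ on $\mathcal A_z$, let $A$ be the smallest level set with this value. Put $(A,\lambda-h)$ in $D^+(z)$ unless $l(A)\ge\lambda-h$. Then $l_z\ge c-h$ on $\mathcal A_z$, and Equation (1) gives the claim.

In both cases there are at most $\min\{n-1,L\}$ values to consider. □

### 3.2. A query generation strategy for choice

Let $\tau(l)=\max_{x\in X}C_l(x)$ be the best guaranteed utility. We use the potential

$$\Phi(l,u)=\Psi(\tau(l),u),\qquad\text{where}\quad\Psi(\tau,u)=\sum_{y\in X}\big(C_u(y)-\tau-\gamma\big)^+.$$

Algorithm 1 tries to confirm the value of the alternative that is best for the reference capacity. A confirmation raises $\tau(l)$, and a denial lowers the upper bounds substantially.

**Algorithm 1: Interactive choice**

1. While $\Phi(l,u)>h$, perform the following *round*:
   - (a) Set $g\leftarrow\Phi(l,u)/2$.
   - (b) Compute the reference capacity $c$ of level $g$ on $\mathcal A_X$. Select $z\in\arg\max_{x\in X}C_c(x)$ and set $\tau'\leftarrow\max\{\tau(l),C_c(z)-h\}$.
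   - (c) If $\Psi(\tau',u)>\Phi(l,u)-g$, halve $g$ and go back to (b).
   - (d) Ask the queries of $D^+(z)$, stopping at the first "no", and update the state.
2. Return an element of $\arg\max_{x\in X}C_l(x)$.

**Proposition 3.** *Algorithm 1 certifies $\delta$. If the choice instance is $(k,(1-\eta)\delta)$-solvable by evaluations, the algorithm asks at most $\kappa\lceil 2R\ln(mL)\rceil$ queries, where $R=(k+1)\kappa+1$.*

*Proof.* When $\Phi\le h$, every $y\in X$ satisfies $C_u(y)\le\tau(l)+\gamma+h=\tau(l)+\delta$. The returned alternative therefore has regret at most $\delta$ for every admissible capacity.

Consider a round, and write $\Phi$ for the potential at its beginning. We claim that step (c) does not halve $g$ when $g\le\Phi/R$. Assume the contrary. Then

$$\Psi(\tau',u)>\Phi-g\ge(k+1)\kappa g.\tag{4}$$

Run the procedure of Definition 3 on the capacity $c$. It evaluates vectors $z^1,\dots,z^{k'}$, with $k'\le k$, and recommends some $z^0\in X$. Let $u'=\min_{0\le j\le k'}u_{z^j}$. By Proposition 2, the capacity $u'$ equals $c$ on the level sets of all these vectors. Hence the procedure also recommends $z^0$ when run on $u'$, and

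$$C_{u'}(z^0)=C_c(z^0)\le\tau'+h.$$

The capacity $u'$ results from at most $(k+1)\kappa$ negative updates of $u$. By Proposition 1, each of them alone decreases $\Psi(\tau(l),\cdot)$ by at most $g$. As $\tau'\ge\tau(l)$, the equality in (3) shows that each of them alone also decreases $\Psi(\tau',\cdot)$ by at most $g$. Equations (2), (3) and (4) now give

$$\Psi(\tau',u')\ge\Psi(\tau',u)-(k+1)\kappa g>0.$$

So some $y\in X$ has $C_{u'}(y)>\tau'+\gamma$. The regret of $z^0$ under $u'$ then exceeds $\gamma-h=\delta-2h\ge(1-\eta)\delta$. This contradiction proves the claim.

Step (d) is thus reached with $g\ge\Phi/(2R)$. Two cases may occur:

- *Some answer is "no".* By Proposition 1 this answer alone decreases the potential by more than $g$. The preceding answers can only decrease it further.
- *All answers are "yes".* The new state is $(l_z,u)$, and $\tau(l_z)\ge\tau'$ by Proposition 2. The new potential is at most $\Psi(\tau',u)\le\Phi-g$.

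Each round therefore asks at most $\kappa$ queries and multiplies the potential by at most $1-1/(2R)$. The initial potential is at most $m$, so there are at most $\lceil2R\ln(mL)\rceil$ rounds. □

Every instance is $(m,0)$-solvable by evaluations, so the algorithm always terminates and halves $g$ only $O(\log(mn))$ times per round. The state need only be stored on $\mathcal A_X$, and each $c(A)$ is found by bisection on $H$. The running time is polynomial in the size of the input.

### 3.3. A greedy strategy

For ranking and sorting we use potentials of the form $\Phi=\sum_{e\in E}\varphi_e$. Here $E$ is a finite set of *tasks*, each task $e$ concerns an alternative $x_e\in X$, and each $\varphi_e$ is a potential. We call $\varphi_e$ *subadditive* if its decrease under several updates is at most the sum of its decreases under each update alone.

**Algorithm 2: Greedy elicitation with potential $\Phi$ and stopping value $\varepsilon$**

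1. While $\Phi(l,u)>\varepsilon$:
   - (a) Ask a query $(A,\lambda)\in\mathcal A_X\times H$ that maximizes $\min\{G^-(A,\lambda),G^+(A,\lambda)\}$.
   - (b) Update the state.
2. Rank or sort the alternatives according to the midpoints $(C_l(x)+C_u(x))/2$.

For each of the at most $m(n-1)$ candidate coalitions, the two gains vary in opposite directions with $\lambda$. The best $\lambda$ is therefore found by bisection, as in [1, 3]. With the potentials used below, each query is selected in polynomial time.

The next proposition is the main step of the analysis. If no query guarantees a substantial gain, then the utilities of many alternatives can be moved up or down independently of one another. This is a form of shattering with a margin [10], and we obtain it by the deletion method [11].

**Proposition 4.** *Let $\Phi=\sum_e\varphi_e$ have subadditive terms, let $(l,u)$ be a state with $\Phi(l,u)>0$, and let $b\ge1$ be an integer. Assume that*

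$$\min\{G^-(A,\lambda),G^+(A,\lambda)\}\le\frac{\Phi(l,u)}{8\kappa b}\qquad\text{for all }(A,\lambda)\in\mathcal A_X\times H.$$

*Then there are tasks $e_1,\dots,e_b$, with alternatives $x^i=x_{e_i}$, numbers $s_i\in[0,1]$, and capacities $l_i,u_i$ with $\varphi_{e_i}(l_i,u_i)>0$, that have the following property. For every $\theta\in[0,1]$ and every $S\subseteq\{1,\dots,b\}$, some capacity $v$ satisfies*

$$C_v(x^i)\ge\theta\,C_{u_i}(x^i)+(1-\theta)s_i-h\qquad\text{for all }i\in S,\tag{5}$$

$$C_v(x^i)\le\theta s_i+(1-\theta)\,C_{l_i}(x^i)\qquad\text{for all }i\notin S.\tag{6}$$

*Proof.* Write $\Phi$ and $\varphi_e$ for the values in the current state. Let $c$ be the reference capacity of level $g=\Phi/(8\kappa b)$.

With each task $e'$ associate the negative updates of $D^-(x_{e'})$ and the positive updates of $D^+(x_{e'})$. The former have gain at most $g$ by Proposition 1. The queries of $D^+(x_{e'})$ have $G^->g$, again by Proposition 1, so the assumption gives $G^+\le g$. Let $\Delta(e',e)$ be the sum, over these at most $2\kappa$ updates, of the decrease of $\varphi_e$ caused by the update alone. Then

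$$\sum_{e\in E}\Delta(e',e)\le2\kappa g\qquad\text{for every }e'\in E.$$

Draw $2b$ tasks $e_1,\dots,e_{2b}$ independently, choosing $e$ with probability $\varphi_e/\Phi$. For $j\ne i$,

$$\mathbb E\Big[\frac{\Delta(e_j,e_i)}{\varphi_{e_i}}\ \Big|\ e_j\Big]\le\frac1\Phi\sum_{e\in E}\Delta(e_j,e)\le\frac1{4b}.$$

By Markov's inequality, each index $i$ satisfies

$$\sum_{j\ne i}\Delta(e_j,e_i)<\varphi_{e_i}\tag{7}$$

with probability at least $\frac12$. Hence, in some outcome, at least $b$ indices satisfy (7). Keep $b$ of them and renumber them $1,\dots,b$. Deleting the other indices preserves (7).

Define

$$s_i=C_c(x^i),\qquad u_i=\min_{j\ne i}u_{x^j},\qquad l_i=\max_{j\ne i}l_{x^j},$$

where an empty minimum is $u$ and an empty maximum is $l$. Subadditivity and (7) give $\varphi_{e_i}(l_i,u_i)>0$.

Given $\theta$ and $S$, consider the capacities

$$u_S=\min_{j\notin S}u_{x^j},\qquad l_S=\max_{j\in S}l_{x^j},\qquad v=\theta u_S+(1-\theta)l_S.$$

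If $i\in S$, then $u_S\ge u_i$ and $l_S\ge l_{x^i}$. Since $C_{l_{x^i}}(x^i)\ge s_i-h$, we obtain (5). If $i\notin S$, then $u_S\le u_{x^i}$ and $l_S\le l_i$. Since $C_{u_{x^i}}(x^i)=s_i$, we obtain (6). □

This construction explains the factor 2. The capacities $u_S$ use the part of each uncertainty interval that lies above $s_i$, and the capacities $l_S$ use the part below $s_i$. Their average retains half of the interval, wherever $s_i$ lies.

### 3.4. Application to ranking

For ranking, the tasks are the alternatives themselves. We set

$$\varphi_x(l,u)=\big(C_u(x)-C_l(x)-\gamma\big)^+,\qquad\varepsilon=h.$$

These terms are subadditive by Equations (2) and (3).

**Proposition 5.** *With this potential, Algorithm 2 certifies $\delta$. If the ranking instance is $(k,(\frac12-\eta)\delta)$-solvable by free questions, the algorithm asks at most $\lceil8\kappa(2k+2+L)\ln(mL)\rceil$ queries.*

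*Proof.* When $\Phi\le h$, every interval $[C_l(x),C_u(x)]$ has length at most $\delta$. For an admissible $v$, each $C_v(x)$ is then within $\delta/2$ of its midpoint. Ranking by decreasing midpoints therefore has regret at most $\delta$.

Let $r=(\frac12-\eta)\delta$ and $b=2k+2+L$. The initial potential is at most $m$. It is thus sufficient to prove that every selected query decreases $\Phi$ by more than $\Phi/(8\kappa b)$, whatever the answer.

If this fails in some state, apply Proposition 4 with $\theta=\frac12$. Put $\beta_i=(s_i+C_{l_i}(x^i))/2\in[0,1]$. The condition $\varphi_{e_i}(l_i,u_i)>0$ means that $C_{u_i}(x^i)-C_{l_i}(x^i)>\gamma$. So for every $S$ there is a capacity $v$ with

$$C_v(x^i)>\beta_i+\frac\gamma2-h\quad(i\in S),\qquad C_v(x^i)\le\beta_i\quad(i\notin S).$$

Partition $[0,1]$ into $L$ intervals of length $h$, and pair up indices whose values $\beta_i$ fall in the same interval. At most $L$ indices are left unpaired, so we can select $k+1$ disjoint pairs. Let $S$ consist of one index from each of them. For a selected pair with $i\in S$ and $j\notin S$, the corresponding capacity satisfies

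$$C_v(x^i)-C_v(x^j)>\frac\gamma2-2h=\frac\delta2-\frac{5h}2>r.$$

A ranking of regret at most $r$ under $v$ must then place $x^i$ before $x^j$. The $2^{k+1}$ possible sets $S$ therefore require pairwise different rankings, which contradicts Definition 2. □

## 4. Sorting with elementary queries

In sorting, a long uncertainty interval is harmless unless it extends far on both sides of a threshold. We therefore take one task $(x,\alpha)$ for each alternative $x$ and each interior threshold $\alpha\in\{\alpha_1,\dots,\alpha_{q-1}\}$, and we set

$$\varphi_{(x,\alpha)}(l,u)=\big(C_u(x)-\alpha-\gamma\big)^+\big(\alpha-C_l(x)-\gamma\big)^+,\qquad\varepsilon=h^2.$$

Negative updates only affect the first factor $F_1$, and positive updates only affect the second factor $F_2$. If the factors decrease to $F_1'$ and $F_2'$, then

$$F_1F_2-F_1'F_2'\le(F_1-F_1')F_2+F_1(F_2-F_2').$$

Applying (2) and (3) to each factor shows that these terms are subadditive.

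A further difficulty is that the utilities must now be moved across prescribed thresholds. The weight $\theta=\frac12$ does not always achieve this. The proof below shows that $\theta$ can be adjusted without worsening the constant.

**Proposition 6.** *With this potential, Algorithm 2 certifies $\delta$. If the sorting instance is $(k,(\frac12-\eta)\delta)$-solvable by free questions, the algorithm asks at most $\lceil8\kappa b\ln(mqL^2)\rceil$ queries, where $b=(J+1)k+1$ and $J=\lceil\delta L\rceil\le3/\eta+2$.*

*Proof.* When $\Phi\le h^2$, one factor of each term is at most $h$. Hence

$$\min\{C_u(x)-\alpha,\ \alpha-C_l(x)\}\le\delta\qquad\text{for every task }(x,\alpha).$$

Assign $x$ to a category containing its midpoint, and let $\alpha$ be the upper end of this category. If $\alpha=1$, then $C_u(x)\le\alpha$. Otherwise $\alpha$ is an interior threshold with $C_u(x)-\alpha\le\alpha-C_l(x)$, so $C_u(x)\le\alpha+\delta$. The lower end is treated symmetrically. Thus $\delta$ is certified.

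Let $r=(\frac12-\eta)\delta$. The initial potential is at most $mq$, so it is again sufficient to show that the assumption of Proposition 4 never holds. Suppose that it does, and write $e_i=(x^i,\alpha^i)$ for the resulting tasks. Since $\varphi_{e_i}(l_i,u_i)>0$, we have

$$C_{u_i}(x^i)>\alpha^i+\gamma,\qquad C_{l_i}(x^i)<\alpha^i-\gamma.$$

With $\sigma_i=(s_i-\alpha^i)/\gamma$, Equations (5) and (6) imply

$$C_v(x^i)-\alpha^i\ge\gamma\big(\theta+(1-\theta)\sigma_i\big)-h\quad(i\in S),\qquad\alpha^i-C_v(x^i)\ge\gamma\big(1-\theta-\theta\sigma_i\big)\quad(i\notin S).\tag{8}$$

For every real $\sigma$ there is a weight $\theta\in\{0,1/J,\dots,1\}$ such that

$$\min\{\theta+(1-\theta)\sigma,\ 1-\theta-\theta\sigma\}\ge\frac12-\frac1J.\tag{9}$$

We check this in three cases:

- If $\sigma\ge1$, take $\theta=0$.
- If $\sigma\le-1$, take $\theta=1$.
- If $|\sigma|<1$, both expressions equal $(1+\sigma^2)/2\ge\frac12$ at $\theta=(1-\sigma)/2$. Both are 2-Lipschitz in $\theta$, so rounding to the nearest multiple of $1/J$ loses at most $1/J$.

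There are $J+1$ possible weights and $b=(J+1)k+1$ indices. Hence a single weight $\theta$ satisfies (9) with $\sigma=\sigma_i$ for all $i$ in some set $I$ of $k+1$ indices. Fix this weight. Since $\gamma/J\le h$, for $i\in I$ both lower bounds in (8) are at least $\gamma/2-2h>r$.

For each $S\subseteq I$ we thus obtain a capacity with $C_v(x^i)>\alpha^i+r$ for $i\in S$ and $C_v(x^i)<\alpha^i-r$ for $i\in I\setminus S$. An assignment of regret at most $r$ must put $x^i$ in a category above $\alpha^i$ in the first case, and below $\alpha^i$ in the second. This requires $2^{k+1}$ different assignments, a contradiction. □

It matters that the potential is a sum over the alternatives. The WMmMR criterion of [1] instead minimizes the worst-case value of the largest regret, and it has no comparable guarantee.

**Example 2.** Let $n=m+1$, $A_i=\{1,\dots,i\}$ and $\frac12\ge a_1>\dots>a_m>\frac14$. Let $x^i$ equal $\frac12+a_i$ on $A_i$ and $\frac12-a_i$ elsewhere, so that $C_v(x^i)=\frac12+a_i(2v(A_i)-1)$. Take $\delta=\frac14$ and the single interior threshold $\frac12$.

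Since $v(A_i)$ is nondecreasing in $i$, a list of $m+1$ assignments achieves regret 0. Proposition 6 with $\eta=\frac12$ shows that Algorithm 2 asks $O(\log^2m)$ queries.

Now suppose that $(A_1,\frac12),\dots,(A_{i-1},\frac12)$ have been answered "no". The largest minimax regret is then $a_i$, attained by $x^i$. A query $(A,\lambda)$ reduces it under both answers only if $A\supseteq A_i$ and $A\subseteq A_i$. The WMmMR criterion therefore selects $A_i$, even when it is optimized over all coalitions. The value $\lambda=\frac12$ is optimal, since it leaves a regret of at most $a_{i+1}$ (with $a_{m+1}=0$) and no negative answer on $A_i$ can leave less. Against a DM whose capacity vanishes on all coalitions, this execution asks $m$ queries.

## 5. Tightness of the guarantees

The proofs of the three propositions in this section are given in the Appendix.

### 5.1. The factor 2

The loss of a factor 2 in Propositions 5 and 6 cannot be avoided by any strategy, even one that obtains exact utility values.

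**Proposition 7.** *For every prime $p\ge5$ there is a set of $m=p^2$ alternatives in $\{0,\frac12,1\}^m$ with the following properties, where sorting uses the single interior threshold $\frac12$.*

1. *By free questions, ranking is $(\lceil2\log_2m\rceil,\frac12)$-solvable and sorting is $(\lceil2\log_2m\rceil+3,\frac14)$-solvable.*
2. *Let $Q\le(m^{1/4}-2)/4$. By evaluations, ranking is not $(Q,r)$-solvable for any $r<1$, and sorting is not $(Q,r)$-solvable for any $r<\frac12$.*

Suppose that $\frac12-\eta$ were replaced by a constant $\rho>\frac12$ in the hypotheses of Propositions 5 and 6. Take $\delta=1/(2\rho)$ for ranking and $\delta=1/(4\rho)$ for sorting. These instances would satisfy the hypotheses with a constant $\delta$ and $k=O(\log m)$. Yet certifying $\delta$ requires $\Omega(m^{1/4})$ elementary queries, which is exponential in $k$.

### 5.2. The number of queries

The overhead $\kappa$ is also necessary.

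**Proposition 8.** *For all $d\ge1$ and $m\ge2$ there is a set of $m$ alternatives on $d+2\lceil\log_2m\rceil$ criteria for which certifying $\delta=1/(4d)$ requires at least $md/2$ elementary queries in the worst case. This holds for choice, for ranking, and for sorting with the single interior threshold $\frac12$.*

For fixed $\eta$ we have $\kappa=O(d)$ on these instances. Sorting into two categories is always $(m,0)$-solvable by free questions, so Proposition 6 is tight up to its logarithmic factor. Ranking is always $(\lceil\log_2m!\rceil,0)$-solvable, so Proposition 5 is tight up to logarithmic factors when $m\ge d$.

For choice, a factor $\kappa$ (besides the logarithm) separates Propositions 3 and 8. This factor disappears, up to a logarithm, if the competing procedure is known and can be simulated.

**Proposition 9.** *If a choice, ranking or sorting instance is $(k,r)$-solvable by evaluations, then some strategy certifies $r+h$ with at most $k\kappa\lceil\log_2\max\{n,L\}\rceil$ elementary queries.*

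## 6. Discussion and conclusions

We have measured, instance by instance, the cost of the query format introduced in [1]. For ranking and sorting, elementary queries compete with arbitrary yes/no questions as soon as the regret may be slightly more than doubled. With any factor below 2, they may be exponentially worse. For choice, they compete with all comparison-based procedures at almost the same regret. The strategies need no knowledge of their competitor. The benchmarks depend on the set of alternatives, but they are worst-case over capacities, so we make no claim of optimality for each individual DM.

The closest earlier work concerns monotone Boolean functions. For binary alternatives and binary capacities, the theorem of Linial and Saks [6] is stronger than ours as a bound on queries, since it has no logarithmic factor. Tao [14] bounds the number of labels needed in monotone classification in terms of the width of the dominance order. Ersek Uyanık [15] uses Hansel chains to elicit sufficient coalitions optimally in the worst case. These works have no tolerance on a utility scale, so the factor 2 does not arise in them. Gaillard, Gerchinovitz and de Montbrun [16] obtain function-dependent guarantees for a monotone function of one variable, which corresponds here to a single chain of level sets. Compared with Ullrich's inequality for all convex classes [7], our results use more queries and concern a particular class, but they replace a loss growing with $k$ by an optimal constant.

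Greedy decrease of a worst-case potential is the standard method for interactive covering problems [9]. There, the greedy strategy is compared with strategies that use the same queries. Proposition 4 allows a comparison with arbitrary questions because capacities are closed under minima, maxima and mixtures. Vayanos et al. [17] take another route for linear utilities and compute optimal offline questionnaires by mixed-integer programming, a problem they show to be NP-hard.

Several questions remain open. We do not know whether the factor $\log m$ can be removed, as it can in [6], or whether the additive term $L$ in Proposition 5 can be avoided. For choice, it would be interesting to replace $\kappa^2$ by $\kappa$ with a polynomial-time strategy that does not know its competitor. Subclasses such as convex or 2-additive capacities lack the closure properties used here and call for other arguments. Finally, our results are theoretical, and the strategies have not been tested numerically.

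## Appendix

*Proof of Proposition 7.* Identify $N$ with $\mathbb F_p^2$, so that $n=m=p^2$. Write $a\sim b$ when $a_2+b_2=a_1b_1$. This symmetric relation is an affine version of the polarity graph of [12]. Let $\Gamma(b)=\{a\ne b:a\sim b\}$ and $U_b=N\setminus\Gamma(b)$. The alternative $x^b$ equals 1 on criterion $b$, 0 on $\Gamma(b)$ and $\frac12$ elsewhere. Hence

$$C_v(x^b)=\tfrac12\big(v(\{b\})+v(U_b)\big).$$

Put $w=2p^{3/2}$, which is at most $n$. We use two facts.

(F1) *Two distinct points $b,b'$ have at most one common neighbor.* Indeed, $a\sim b$ and $a\sim b'$ imply $b_2-b_2'=a_1(b_1-b_1')$. There is exactly one such $a$ if $b_1\ne b_1'$, and there is none otherwise.

(F2) *If $|S|,|T|\ge w$, there are $a\in S$ and $b\in T$ with $a\in\Gamma(b)$.* This is the usual mixing argument [13]. Let $M$ be the matrix of $\sim$, loops included. It is symmetric and its rows sum to $p$. The computation in (F1) gives $M^2=pI+\mathbf 1\mathbf 1^\top-P$, where $P_{bb'}$ is 1 if $b_1=b_1'$ and 0 otherwise. The matrix $P$ is positive semidefinite, so $M$ has norm at most $\sqrt p$ on $\mathbf 1^\perp$. With $t=\sqrt{|S||T|}\ge w$ we obtain

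$$\mathbf 1_S^\top M\mathbf 1_T\ge\frac{t^2}p-t\sqrt p\ge w\sqrt p=2n.$$

At most $n$ of the pairs counted on the left are loops, which proves (F2).

*Part 1.* Fix a capacity $v$. Let $a$ maximize $v(\{a\})$, let $a'$ maximize it among the other points, and put $\pi=v(\{a'\})$. Let $b$ minimize $v(U_b)$, and take any $b'\ne b$. By (F1), one of $a,a'$ belongs to one of $U_b,U_{b'}$. Hence $\pi\le\max\{v(U_b),v(U_{b'})\}=v(U_{b'})$. It follows that

$$C_v(x^i)\le\frac{1+\pi}2\quad\text{for }i\ne a,\qquad C_v(x^i)\ge\frac\pi2\quad\text{for }i\ne b.\tag{10}$$

If $a=b$, the second inequality also holds for $i=b$, because $v(\{a\})\ge\pi$.

Rank $x^a$ first, rank $x^b$ last if $b\ne a$, and keep the other alternatives in a fixed order. By (10) the regret is at most $\frac12$. This ranking depends only on $(a,b)$, so $m^2$ rankings suffice.

For sorting, assign $x^a$ and $x^b$ to their correct categories. Assign all other alternatives to the upper category if $\pi\ge\frac12$, and to the lower category otherwise. By (10) the regret is at most $\frac14$, and at most $8m^2$ assignments are used.

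*Part 2.* Consider a procedure making at most $Q$ evaluations. Run it on the capacity $f$ that equals 1 on sets of size at least $w$ and 0 on the others. For each evaluated vector $z$, define:

- $Y(z)$, the smallest set in $\mathcal A_z\cup\{N\}$ of size at least $w$;
- $W(z)$, the largest set in $\mathcal A_z\cup\{\emptyset\}$ of size less than $w$.

Any capacity that equals 1 on all the sets $Y(z)$ and 0 on all the sets $W(z)$ agrees with $f$ on the level sets of every evaluated vector. It therefore leads to the same recommendation.

Call a point $i$ *spoiled* if $i\in W(z)$ or $Y(z)\subseteq U_i$ for some evaluated $z$. For a given $z$, the first condition holds for fewer than $w$ points. By (F2) with $S=Y(z)$, so does the second. Since $(2Q+1)w\le n$, at least $w$ points are unspoiled. By (F2) there are two unspoiled points $a,b$ with $a\in\Gamma(b)$, and then also $b\in\Gamma(a)$.

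Let $v_a(A)=1$ if $a\in A$ or if $A$ contains some $Y(z)$, and let $v_a(A)=0$ otherwise. This is a capacity. It vanishes on each $W(z)$, because $a\notin W(z)$ and $W(z)$ is smaller than every $Y(z')$. It also vanishes on $U_b$, because $a\notin U_b$ and $b$ is unspoiled. Thus $v_a$ leads to the same recommendation as $f$, while $C_{v_a}(x^a)=1$ and $C_{v_a}(x^b)=0$.

Symmetrically, $v_b$ leads to the same recommendation, while $C_{v_b}(x^a)=0$ and $C_{v_b}(x^b)=1$. Any ranking has regret 1 under one of these two capacities, and any assignment has regret $\frac12$ under one of them. □

*Proof of Proposition 8.* Let $t=\lceil\log_2m\rceil$. The criteria consist of $2t$ *tags* and $d$ ordinary criteria. Since $\binom{2t}t\ge2^t\ge m$, we can choose distinct sets of tags $T_1,\dots,T_m$ of size $t$. The alternative $x^a$ equals 1 on $T_a$, 0 on the other tags, and $j/d$ on the $j$-th ordinary criterion.

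Let $\xi\in[0,1]^{m\times d}$. For a set $T$ of tags and a set $B$ of ordinary criteria, define

$$v_\xi(T\cup B)=\begin{cases}1&\text{if }|T|>t,\\ (|B|-1+\xi_{a,|B|})/d&\text{if }T=T_a\text{ and }B\ne\emptyset,\\0&\text{otherwise.}\end{cases}$$

This is a capacity, each of its values depends on at most one entry of $\xi$, and

$$C_{v_\xi}(x^a)=\frac12+\frac1{d^2}\sum_{j=1}^d\Big(\xi_{a,j}-\frac12\Big).$$

Answer all queries according to $\xi\equiv\frac12$. After fewer than $md/2$ queries, some row $a$ has more than $d/2$ entries on which no queried value depends. Setting all these entries to 1, or all to 0, gives two admissible capacities. The value of $x^a$ is above $\frac12+\frac1{4d}$ for the first and below $\frac12-\frac1{4d}$ for the second. All other alternatives have value $\frac12$ for both. Every choice, ranking or assignment has regret greater than $1/(4d)$ under one of them. □

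*Proof of Proposition 9.* We only ask queries with $\lambda\in H$ and $l(A)<\lambda<u(A)$. By monotonicity of $l$ and $u$, such queries preserve $u-l\ge h$ on all coalitions. Call a coalition *settled* when $u(A)-l(A)=h$. Its bounds never change afterwards.

When the procedure evaluates $z$, we settle all level sets of $z$ and report the value $C_l(z)$. This can be done in two ways. Bisecting on $H$ for each level set takes at most $(n-1)\lceil\log_2L\rceil$ queries. Alternatively, for each interior grid value $\lambda$, the level sets with $l(A)<\lambda<u(A)$ form a segment of the chain $\mathcal A_z$. Bisection empties this segment with at most $\lceil\log_2n\rceil$ queries, for a total of at most $(L-1)\lceil\log_2n\rceil$. The cheaper method gives the stated bound.

Let $v$ be admissible in the final state, and put $v'=\max\{l,v-h\}$. This is a capacity, and it equals $l$ on all settled coalitions. The reported values are therefore exact for $v'$, so the recommendation has regret at most $r$ under $v'$. Since $v-h\le v'\le v$, we have $0\le C_v(x)-C_{v'}(x)\le h$ for all $x$. In each of the three problems, the regret under $v$ is thus at most $r+h$. □
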